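# Active counting of clusters with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples an $N$-armed bandit with $d$-dimensional $\sigma$-subGaussian feedback. The arms form $K$ groups with a common mean, distinct means are at least $\Delta$ apart, and each group holds at least a fraction $1/M$ of the arms. Thuot, Carpentier, Giraud and Verzelen found the optimal budget for recovering the groups when $K$ is known, and left the estimation of $K$ open. We show that, when $d$ and $N/M$ exceed a multiple of $\log M$, estimating $K$ within $\varepsilon M$ takes
$$M+\frac{\sigma^2}{\Delta^2}\Big[M+\sqrt d\,\min\big(\sqrt M/\varepsilon,\;M\big)\Big]$$
pulls, up to powers of $\log M$. Collecting one representative per group is therefore optimal for all errors up to $\sqrt M$, and wasteful by a factor of up to $\sqrt M$ beyond. The saving requires adaptivity: any design fixed in advance needs about $\frac{\sigma^2}{\Delta^2}\sqrt d\,M^{1-O(\sqrt\varepsilon)}$ pulls.

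## 1 Introduction

In the Active Clustering Problem [1, 2], each of $N$ arms has an unknown mean in $\mathbb R^d$, and arms with equal means form a group. The learner pulls arms one at a time and sees noisy copies of their means. The number of pulls is the budget. Write $s=\sigma^2/\Delta^2$, where $\sigma$ is the noise level and $\Delta$ the separation between groups. For $K$ groups of comparable sizes and error probability $\delta$, Thuot et al. [1] proved that the optimal budget is of order
$$N+s\Big[N\log(N/\delta)+\sqrt{dKN\log(N/\delta)}\Big]. \tag{1}$$
Their algorithm, ACB, takes $K$ as an input. Their paper ends by asking about estimating or testing $K$ from active samples.

**Counting the groups.** Suppose that each group holds at least a fraction $1/M$ of the arms, so that $K\le M$. The first stage of ACB finds one representative of every group by two-sample tests. The same idea counts the groups, at a cost of
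$$M+sM\sqrt d \tag{2}$$
up to logarithms. The noiseless problem suggests that little can be saved. There, even an error of a small constant times $M$ requires inspecting of order $M/\log M$ arms [9, 10]. With noise, certifying the group of one arm costs about $s\sqrt d$ pulls. Two questions follow.

1. How far below (2) can the budget go when an error $\varepsilon M$ is allowed?
2. For balanced clustering, uniform sampling reaches (1) if computation is free [3]. Is adaptivity equally dispensable for counting?

**Contributions.** Let $\bar\varepsilon=\max(\varepsilon,M^{-1/2})$ and
$$\Psi=M+s\Big[M+\sqrt{dM}/\bar\varepsilon\Big]. \tag{3}$$

1. We prove that every strategy needs a budget of order at least $\Psi/\log M$. We give a polynomial-time algorithm with budget of order at most $\Psi\log^2M$, for every arrangement of the means. Up to logarithms, (2) can thus be improved exactly when the allowed error exceeds $\sqrt M$.
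2. We construct environments on which non-adaptive designs need $s\sqrt d\,M^{1-O(\sqrt\varepsilon)}$ pulls, up to a logarithm. For counting, adaptivity gives a polynomial gain even when computation is free.

**Related literature in active clustering.** The problem was introduced in [2], in the regime $\delta\to0$. Later work treats finite alphabets [6, 7], single-feature queries [4] and kernel embeddings [5]. These papers study recovery of the partition. The closest one is [1], from which we take the unbiased distance estimator, the unequal sampling of references and classified arms, and the Gaussian prior on centers.

**Related literature on support size.** Without noise, our problem is support size estimation [8, 9, 10], whose lower bounds rest on moment matching. Passive sampling with errors is studied in [13]. Adaptive lower bounds for the weight of a two-coin mixture appear in [14].

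Averaging inverse group sizes is a classical way to count [11, 12]. Canonne and Rubinfeld [11] show that $\Theta(\varepsilon^{-2})$ queries are necessary and sufficient when an oracle gives the mass of any element, and our use of independent blocks follows their lower bound. In our model, a single worst-case call to that oracle already costs $sM\sqrt d$ (Proposition 3.3). We get around this with the elementary fact that a Voronoi cell among $D$ i.i.d. points has expected mass $1/D$; see [16]. Our non-adaptive construction uses bounded indistinguishability in the sense of [15].

**Outline.** Section 2 defines the problem. Section 3 states the lower bounds and Section 4 the algorithm. Section 5 discusses the results. Proofs are in the appendices.

## 2 Setting and notation

**The sampling model.** At time $t$ the learner chooses an arm $A_t\in[N]$, using past observations and a random seed. She receives a fresh draw from a distribution $\nu_{A_t}$ on $\mathbb R^d$ with mean $\mu_{A_t}$.

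**Assumption 2.1 (noise).** If $X\sim\nu_a$, then $\mathbb E\,e^{\langle u,X-\mu_a\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

This is weaker than the noise assumption of [1]. Our lower bounds use $\mathcal N(\mu_a,\sigma^2I_d)$, which satisfies both.

**Assumption 2.2 (groups).** Distinct means are at distance at least $\Delta$. Each class of arms with equal means, called a group, contains at least $N/M$ arms.

Here $M\ge2$ is the inverse of the balancedness $\theta$ of [1]. Let $\mathcal E$ be the set of environments $\nu$ satisfying both assumptions, and let $K=K(\nu)$ be the number of groups. The learner knows $N,d,\sigma,\Delta,M$.

**The counting problem.** A strategy stops at a time $\tau$ and returns $\hat K$. For $\varepsilon\in[0,1]$, it is *$\varepsilon$-accurate* if
$$\mathbb P_\nu\big(|\hat K-K|\le\varepsilon M\big)\ge3/4\qquad\text{for all }\nu\in\mathcal E.$$
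The case $\varepsilon=0$ is exact counting. The median of $O(\log(1/\delta))$ runs raises the confidence to $1-\delta$.

Let $T^*(\varepsilon)$ be the infimum of $\sup_{\nu\in\mathcal E}\mathbb E_\nu[\tau]$ over $\varepsilon$-accurate strategies. A strategy is *non-adaptive* if it fixes the number of pulls of every arm, possibly at random, before any observation. The same infimum over non-adaptive strategies is $T^*_{\rm na}(\varepsilon)$.

The letters $c,C$ denote positive numerical constants that may change from line to line.

## 3 Lower bounds on the budget

The lower bounds assume, for a sufficiently large numerical constant $C_*$, that
$$M\ge C_*,\qquad \varepsilon\le 1/C_*,\qquad d\ge C_*\log M,\qquad N\ge C_*M\log M. \tag{4}$$
The last condition parallels the condition $\theta\ge\log(K)/N$ in [1].

**Theorem 3.1.** *Assume (4). For every $s>0$:*

*(i) $T^*(\varepsilon)\ge c\,(1+s)M/\log M$;*

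*(ii) if $d\ge\bar\varepsilon^2M$, then $T^*(\varepsilon)\ge c\,s\sqrt{dM}/\bar\varepsilon$.*

*Consequently, $T^*(\varepsilon)\ge c\,\Psi/\log M$.*

The last statement follows because $\sqrt{dM}/\bar\varepsilon<M$ when $d<\bar\varepsilon^2M$. If $\varepsilon M\le\sqrt M$, the condition in (ii) always holds and the bound reads $csM\sqrt d$. The environments used for (ii) have between $M/16$ and $M/4$ groups, so knowing $K$ within a constant factor does not help.

**Theorem 3.2.** *Assume (4). For every $s>0$,*
$$T^*_{\rm na}(\varepsilon)\ge c\,s\sqrt d\;\frac{M^{1-C\sqrt\varepsilon}}{\log M}.$$

The next result explains why a counting algorithm cannot rely on a worst-case routine for group sizes.

**Proposition 3.3.** *Assume the conditions on $M,d,N$ in (4). Suppose that, on every $\nu\in\mathcal E$, a strategy estimates the size of the group of arm $1$ within ten percent with probability at least $3/4$. Then its worst-case expected budget is at least $csM\sqrt d$.*

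*Sketch of the proofs.* For Theorem 3.1(i), we draw the group weights from two priors with equal moments. The usual argument does not apply, because the learner may inspect far more than $M$ arms and choose which ones to revisit. We instead view the probability of an event as a polynomial in the weight of one group. A potential function bounds this polynomial at complex arguments, as if only $O(T/(1+s))$ arms had been seen in $T$ pulls.

For (ii), we show that telling $k$ Gaussian centers from $2k$ costs $s\sqrt{dk}$ pulls. We then use about $\bar\varepsilon^{-2}$ independent copies with $k\asymp\bar\varepsilon^2M$.

For Theorem 3.2, the centers form small stars. Any information about $K$ requires resolving about $\varepsilon^{-1/2}$ positions in the same star. A design fixed in advance does not know which arms share a star. ∎

## 4 Counting with decoys and upper bound on the budget

### 4.1 Warm-up: exact counting

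**Estimating distances.** To *read* an arm at depth $I$ is to pull it $2I$ times and form two independent averages $(X,X')$ of $I$ observations each. As in [1], we compare readings $(X,X')$ and $(Y,Y')$ through
$$\hat d=\langle X-Y,\;X'-Y'\rangle.$$
They *match* if $\hat d\le\Delta^2/2$. All our depths have the form
$$I(x,\rho)=\big\lceil512\,s\,(x+\rho\sqrt{dx})\big\rceil.$$

Lemma C.1 gives two uses of $\hat d$.

- If both arms are read at depth $I(x,1)$, matching tests whether they share a group.
- If an arm is read at depth $I(x,\rho)$ with $\rho\le1$, and several references at depth $I(x,1/\rho)$, the smallest $\hat d$ picks a reference from the arm's group, provided there is one.

The second use is cheaper for the arm, but it does not tell us whether such a reference exists. Below, arms are drawn uniformly with replacement. Repeated draws count as separate entries, and every reading uses fresh pulls.

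**The EXACT procedure.** Draw $n=\lceil M\log(8M)\rceil$ arms and read each at depth $I(\log(80n^2),1)$. Return the number of entries that match no earlier entry. This procedure is non-adaptive.

### 4.2 Main algorithm

Draw a *target* arm, and let $W$ be the first position at which its group appears in a stream of random arms. If the groups have proportions $p_k$, then $\mathbb EW=\sum_kp_k/p_k=K$. About $\varepsilon^{-2}$ targets and one shared stream suffice to estimate this mean. The difficulty is to locate these first appearances without spending $s\sqrt d$ pulls on each element of the stream.

**The decoy filter.** We hide the targets among further random arms, called *decoys*. An element of the stream is discarded when its nearest reference is a decoy. Targets and decoys are exchangeable, so doubling the number of references halves the chance that the nearest one is a target, whatever the geometry. The fewer survivors can then be read more deeply, and the references less deeply.

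**Algorithm CWD (Counting With Decoys).**

1. Set $q=\lceil24/\varepsilon^2\rceil$, with $q=\infty$ if $\varepsilon=0$. If $q>M$, run EXACT and stop.
2. Set $n=\lceil M\log(32q)\rceil$, $R=\lceil\log_4(n/q)\rceil$ and $D=2^Rq$. Draw *references* $h_1,\dots,h_D$ and *probes* $b_1,\dots,b_n$. The first $q$ references are the targets and the others are the decoys. The *stream* is $(h_{q+1},\dots,h_D,b_1,\dots,b_n)$. Let $\mathcal S_0$ be the set of all probes.
3. For $j=1,\dots,R$, set $x_j=\log(320q^24^j)$ and do the following.
   - Read $h_1,\dots,h_{2^jq}$ at depth $I(x_j,2^{R-j})$.
   - Read each probe in $\mathcal S_{j-1}$ at depth $I(x_j,2^{j-R})$.
   - For each such probe, find the index $i\le2^jq$ minimizing $\hat d$, breaking ties uniformly at random. Put the probe in $\mathcal S_j$ if $i\le q$.
4. Set $x=\log(320q(D+n))$. Read all references and all probes in $\mathcal S_R$ at depth $I(x,1)$. For $i\le q$, let $\hat W_i$ be the first position in the stream of a decoy or surviving probe that matches $h_i$. Set $\hat W_i=0$ if there is none.
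5. Return $\hat K=q^{-1}\sum_{i\le q}\hat W_i$.

The running time is polynomial in $M$, $d$ and the number of pulls.

**Theorem 4.1.** *For all $M\ge2$, $\varepsilon\in[0,1]$, $N$, $d$ and $s$, the algorithm CWD is $\varepsilon$-accurate. With $\ell=\log(2/\bar\varepsilon)$, every $\nu\in\mathcal E$ satisfies*
$$\mathbb E_\nu[\tau]\le C\Big[M\ell+sM\ell^2+s\frac{\sqrt{dM\ell}}{\bar\varepsilon}\log^{3/2}M\Big]\le C\,\Psi\log^2M.$$

## 5 Discussion

**Optimality of CWD.** Under (4), Theorems 3.1 and 4.1 determine $T^*(\varepsilon)$ within a factor $C\log^3M$. The factor is $C\log^2M$ when the last term of (3) is the largest. It does not depend on $d$, $s$ or $N$.

**Comparison with [1].** When $K\asymp M$ and $N\asymp M\log M$, the clustering budget (1) equals (2) up to logarithms. This budget is then needed even to estimate $K$ within $\sqrt K$. For fixed $\varepsilon$, however, the dimension has no effect on the counting budget until $d$ reaches $M$, again up to logarithms.

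**Comparison with non-adaptive sampling.** Take $s\ge1$ and $d\ge M$. For small fixed $\varepsilon$, we have $T^*_{\rm na}/T^*\ge M^{1/2-C\sqrt\varepsilon-o(1)}$. For $\varepsilon=\log^{-2}M$, the two budgets are $sM\sqrt d$ and $s\sqrt{dM}$ up to logarithms, with EXACT attaining the first.

**Conclusion and limitations.** We have found the minimax budget for counting groups, up to logarithms, from exact counting to a small constant $\varepsilon$. The exact powers of $\log M$ and the optimal dependence on $\delta$ remain open. Our error is measured relative to $M$, as is usual for support size, so the optimal budget for a relative error when $K\ll M$ is not determined. The lower bounds also leave out dimensions below $C_*\log M$.

## A Proofs of the lower bounds

We rescale so that $\sigma=1$ and $\Delta^2=1/s$, and we put $r=2/(sd)$. Arm $a$ has law $\mathcal N(\mu_a,I_d)$. The *transcript* consists of the seed, the chosen arms and the observations. The constant $C_*$ is chosen last.

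### A.1 Common reductions

**Bounded budgets.** Take a strategy with success probability $3/4$ and worst-case expected budget $T_0$. Abort it if it requests more than $T=\lfloor20T_0\rfloor$ pulls. By Markov's inequality, it still succeeds with probability at least $0.7$ on each $\nu\in\mathcal E$. This operation preserves non-adaptivity. It suffices to bound $T$ from below.

**Random environments.** The priors for Theorems 3.1 and 3.2 have at most $M$ centers, and the arms choose their centers independently. Let $K^\circ$ count the centers that have a positive probability of being chosen.

Suppose each of these centers receives at least $2N/M$ arms in expectation. By Chernoff's bound, all of them receive at least $N/M$ arms, except with probability $Me^{-N/(4M)}$.

When the centers are random, the difference of any two will have law $\mathcal N(0,jrI_d)$ for some $j\ge1$. Since $\mathbb P(\chi^2_d\le d/2)\le e^{-d/16}$ [17], they are $\Delta$-separated except with probability $M^2e^{-d/16}$.

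Under (4), these two probabilities sum to at most $0.01$. Outside the corresponding events, $\nu\in\mathcal E$ and $K=K^\circ$. Hence
$$\mathbb P\big(|\hat K-K^\circ|\le\varepsilon M\big)\ge0.69. \tag{5}$$

**Matching moments.** Priors of the following kind are standard [8, 10]. We need integer support, so we give a construction.

**Lemma A.1.** *There is a numerical constant $\kappa\ge1$ with the following property. For every integer $L\ge2$, there are distributions $\pi_0,\pi_1$ on $\{0,1,\dots,L^2\}$ whose moments agree up to order $L$, whose common mean is at most $\kappa$, and which satisfy $\pi_0(\{0\})\ge1/\kappa$ and $\pi_1(\{0\})=0$.*

*Proof.* Let $\mathcal U=\{2,3\}\cup\{j^2:0\le j\le L\}$ and $w(u)=\prod_{v\in\mathcal U\setminus\{u\}}(u-v)^{-1}$. By Lagrange interpolation, $\sum_uw(u)P(u)=0$ for every polynomial $P$ of degree at most $L$.

We have $|w(0)|^{-1}=6(L!)^2$. For $1\le j\le L$,
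$$|w(j^2)|^{-1}=\tfrac12(L-j)!\,(L+j)!\,|(j^2-2)(j^2-3)|\ge\tfrac12(L!)^2\,|(j^2-2)(j^2-3)|.$$
For $u\in\{2,3\}$,
$$|w(u)|^{-1}=u\,(L!)^2\prod_{j=1}^L|1-u/j^2|\ge2(L!)^2\prod_{j\ge2}(1-3/j^2),$$
and the infinite product is positive. Therefore $\sum_uu|w(u)|\le\kappa|w(0)|$ for a numerical constant $\kappa$.

The positive and negative parts of $w$ have the same mass $Z$. One part charges $0$ and the other lives on $[1,L^2]$, so $|w(0)|\le Z\le\kappa|w(0)|$. Divide both by $Z$, and call $\pi_0$ the one that charges $0$. ∎

### A.2 First lower bound: proof of Theorem 3.1(i)

**Step 1: varying the weight of one group.** Fix $x\in\mathbb R^d$ and a finitely supported distribution $\lambda$ on the ball of radius $2\Delta$ around $x$. Under $\mathbb P_p$, each arm is independently *marked* with probability $p$. Marked arms have mean $x$, and the others draw their means independently from $\lambda$.

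**Lemma A.2.** *Let $E$ be an event of the transcript of a strategy making at most $T$ pulls. Then $f(p)=\mathbb P_p(E)$ is a polynomial. For $p_0\in(0,1/2]$ and every complex $p$ with $|p|\le p_0$,*
$$|f(p)|\le\exp\Big(\frac{66\,p_0T}{1+s}\Big).$$

*Proof.* We may assume that exactly $T$ pulls are made. Generate $T$ independent marks and assign them to arms in the order of their first pull. This gives
$$f(p)=\sum_{\iota\in\{0,1\}^T}c_\iota\,p^{|\iota|}(1-p)^{T-|\iota|},\qquad c_\iota\in[0,1].$$
Thus $f$ is a polynomial, and $|f(p)|\le(|p|+|1-p|)^T\le e^{2p_0T}$.

For a second bound, let $y_a\in(0,1)$ be the posterior probability, under $\mathbb P_{p_0}$, that arm $a$ is marked. The likelihood factorizes over arms. The factor of $d\mathbb P_p/d\mathbb P_{p_0}$ belonging to arm $a$ is
$$\frac p{p_0}y_a+\frac{1-p}{1-p_0}(1-y_a)=1+\alpha(y_a-p_0),\qquad\alpha=\frac{p-p_0}{p_0(1-p_0)}.$$
Hence, with the posteriors taken at time $T$,
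$$f(p)=\mathbb E_{p_0}\Big[\mathbf 1_E\prod_a\big(1+\alpha(y_a-p_0)\big)\Big]. \tag{6}$$
Both sides are polynomials in $p$, so (6) holds for complex $p$. If $|p|\le p_0$, then $|\alpha|\le4$.

Define
$$g(y)=y-p_0-p_0\log(y/p_0),\qquad\phi(y)=1+\operatorname{Re}(\alpha)(y-p_0)+16g(y).$$
As a function of $p_0$, the expression $g(y)$ vanishes with its derivative at $p_0=y$, and its second derivative is $1/p_0\ge1$. Thus $g(y)\ge z^2/2$, where $z=y-p_0$. It follows that
$$\phi(y)\ge\frac{1+|1+\alpha z|^2}2\ge\max\big(|1+\alpha z|,\tfrac12\big). \tag{7}$$

Pulling arm $a$ changes $y_a$ to a value $y_a^+$ and leaves the other posteriors unchanged. Conditionally on the past, $\mathbb E\,y_a^+=y_a$. By Bayes' formula, $\mathbb E\log(y_a/y_a^+)=\mathrm{KL}(\bar P,\mathcal N(x,I_d))$, where $\bar P$ is the predictive law of the observation. This law is a mixture of unit Gaussians centered within $2\Delta$ of $x$. By convexity, the divergence is at most $2\Delta^2=2/s$. Using (7),
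$$\mathbb E\,\phi(y_a^+)\le\phi(y_a)+32p_0/s\le(1+64p_0/s)\,\phi(y_a).$$

The product $\prod_a\phi(y_a)$ starts at $1$, so its expectation at time $T$ is at most $e^{64p_0T/s}$. By (6) and (7), this bounds $|f(p)|$. Finally, $\min(2,64/s)\le66/(1+s)$. ∎

**Step 2: the two priors.** Let $m=\lfloor M/(2\kappa+4)\rfloor$ and $L=\lceil3\log_2m\rceil$. The Gilbert–Varshamov bound gives at least $e^{d/8}$ points of $\{0,1\}^d$ at mutual Hamming distance at least $d/4$. Scaling by $2\Delta/\sqrt d$, we obtain centers $x_0,\dots,x_m$ with mutual distances in $[\Delta,2\Delta]$.

Under prior $j\in\{0,1\}$, set $U_0=m$ and draw $U_1,\dots,U_m$ independently from $\pi_j$. Each arm chooses $x_k$ with probability $U_k/\sum_{l=0}^mU_l$.

We have $\operatorname{Var}U_k\le\kappa L^2$. By Chebyshev's inequality and (4), the following hold together with probability at least $0.99$.

- The total weight is at most $(\kappa+2)m$, so every nonzero choice probability is at least $2/M$.
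- Under prior $0$, $K^\circ\le m+1-m/(2\kappa)$.

Under prior $1$ we always have $K^\circ=m+1$. Also, $2\varepsilon M<m/(2\kappa)$ by (4). Applying (5) conditionally on the weights, the event $E=\{\hat K\ge m+1-\varepsilon M\}$ has probability at least $2/3$ under prior $1$ and at most $1/3$ under prior $0$.

**Step 3: changing one weight at a time.** Fix all weights except $U_k$, where $k\ge1$, and let $V\ge m$ be their sum. Given $U_k=u$, the probability of $E$ is $F(u)=f(u/(u+V))$, with $f$ as in Lemma A.2.

By (4), $8L^2\le m$. For complex $|u|\le2L^2$ we therefore have $|u/(u+V)|\le4L^2/m\le1/2$. On this disc $F$ is analytic and bounded in modulus by
$$A=\exp\Big(\frac{264L^2T}{(1+s)m}\Big).$$
By Cauchy's estimate, its Taylor coefficient of order $i$ has modulus at most $A(2L^2)^{-i}$. The moments of order $i$ of $\pi_0$ and $\pi_1$ agree for $i\le L$ and differ by at most $L^{2i}$ otherwise. Hence
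$$\Big|\int F\,d\pi_1-\int F\,d\pi_0\Big|\le A\sum_{i>L}2^{-i}\le Am^{-3}.$$

Switching the $m$ weights from $\pi_0$ to $\pi_1$ one after another gives $1/3\le Am^{-2}$. Thus $A\ge m$, and
$$T\ge\frac{(1+s)\,m\log m}{264L^2}\ge\frac{c\,(1+s)M}{\log M}.\qquad∎$$

### A.3 Second lower bound: proof of Theorem 3.1(ii)

**Step 1: one block.** Fix a set of arms. Under $\mathbb Q_k$, draw $k$ independent centers from $\mathcal N(0,rI_d)$ and let each arm choose one uniformly and independently.

**Lemma A.3.** *For a strategy making at most $t\le sd/2$ pulls, the laws of the transcript satisfy*
$$\mathrm{TV}(\mathbb Q_k,\mathbb Q_{2k})\le\frac{30\,t}{s\sqrt{dk}}.$$

*Proof.* Assume that exactly $t\ge1$ pulls are made, so that $r\le tr\le1$. Under $\mathbb Q_\infty$, give every arm its own independent center from $\mathcal N(0,rI_d)$. Let $\mathbb Q^z$ be $\mathbb Q_k$ conditioned on the labels $z=(z_a)$. By convexity,
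$$\mathrm{KL}(\mathbb Q_\infty,\mathbb Q_k)\le\mathbb E_z\,\mathrm{KL}(\mathbb Q_\infty,\mathbb Q^z).$$
We expand the right side by the chain rule. The history is drawn from $\mathbb Q_\infty$, so it is independent of $z$.

Fix a history and let $a$ be the next arm. Let $n_b$ and $S_b$ be the number and the sum of past observations from arm $b$. Put $S=\sum_bS_b$ and $V=\sum_b\|S_b\|^2$. Let $n'$ and $S'$ be the sums of $n_b$ and $S_b$ over the arms $b\ne a$ with $z_b=z_a$.

The two predictive laws are $\mathcal N(vS_a,(1+v)I_d)$ and $\mathcal N(v'(S_a+S'),(1+v')I_d)$, where
$$v=(r^{-1}+n_a)^{-1},\qquad v'=(r^{-1}+n_a+n')^{-1}.$$
We have $v'\le v\le r$ and $v-v'\le r^2n'$. Since $y-1-\log y\le(y-1)^2/2$ for $y\ge1$, their divergence is at most
$$\tfrac d4(v-v')^2+\tfrac12\|v'S'-(v-v')S_a\|^2\le r^2\|S'\|^2+r^4n'^2\big(\tfrac d4+\|S_a\|^2\big). \tag{8}$$

The indicators $\mathbf 1\{z_b=z_a\}$, $b\ne a$, are independent with mean $1/k$. Hence $\mathbb E_z n'^2\le t^2/k$ and
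$$\mathbb E_z\|S'\|^2\le\frac1k\sum_{b\ne a}\|S_b\|^2+\frac1{k^2}\|S-S_a\|^2.$$
Using $tr\le1$, the average of (8) over $z$ is at most $\frac{r^2}k\big(3V+2\|S\|^2+\frac d4\big)$.

It remains to bound $\mathbb EV$ and $\mathbb E\|S\|^2$ under $\mathbb Q_\infty$. After one more pull, the conditional mean of $V$ is at most $(1+r)^2V+2d$. So $\mathbb EV\le2e^2dt\le15dt$ at all times up to $t$. Next, $S$ is the sum of at most $t$ predictive means and a martingale. Each predictive mean has $L^2$ norm at most $r\sqrt{15dt}$, and the martingale has $L^2$ norm at most $\sqrt{2dt}$. Thus $\mathbb E\|S\|^2\le(\sqrt{15}+\sqrt2)^2dt\le28dt$.

Summing over the $t$ pulls,
$$\mathrm{KL}(\mathbb Q_\infty,\mathbb Q_k)\le\frac{102\,r^2dt^2}k=\frac{408\,t^2}{s^2dk}.$$
The same bound holds for $\mathbb Q_{2k}$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Step 2: independent blocks.** Put
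$$B=\lfloor10^{-6}\bar\varepsilon^{-2}\rfloor,\qquad k=\lfloor M/(8B)\rfloor,\qquad t=\lfloor s\sqrt{dk}/3000\rfloor.$$
By (4), $B\ge100$ and $B\ge10^{-6}\bar\varepsilon^{-2}/2$. Since $B\le M/8$, we have $k\ge M/(16B)$. The hypothesis $d\ge\bar\varepsilon^2M$ gives $k\le10^6d/4$, and so $t\le sd/2$.

Split the arms into $B$ blocks of at least $N/(2B)$ arms each. Draw independent fair bits $\omega_1,\dots,\omega_B$, and generate block $i$ according to $\mathbb Q_{(1+\omega_i)k}$, independently across blocks. Each center receives at least $N/(4Bk)\ge2N/M$ arms in expectation. So (5) holds with $K^\circ=k(B+\sum_i\omega_i)$.

Let $\tau_i$ be the number of pulls in block $i$, and let $\rho_i$ be the posterior probability that $\omega_i=1$ given the transcript. A strategy for block $i$ alone can simulate the other blocks and abort at the $(t+1)$-th request to block $i$. By Lemma A.3, every event $E\subset\{\tau_i\le t\}$ of the transcript therefore satisfies
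$$\big|2\,\mathbb E[\mathbf 1_E(2\rho_i-1)]\big|=\big|\mathbb P(E\mid\omega_i=1)-\mathbb P(E\mid\omega_i=0)\big|\le0.01.$$
Take $E=\{\tau_i\le t,\ \rho_i>3/4\}$ and then $E=\{\tau_i\le t,\ \rho_i<1/4\}$. This gives
$$\mathbb P\big(\rho_i\notin[1/4,3/4]\big)\le0.02+\mathbb P(\tau_i>t). \tag{9}$$

**Step 3: conclusion.** Suppose that $T\le0.03B(t+1)$. Then at most $0.03B$ blocks have $\tau_i>t$. By (9) and Markov's inequality, with probability at least $0.9$, at least $B/2$ blocks have $\rho_i\in[1/4,3/4]$.

The prior and the likelihood factorize over blocks, so the $\omega_i$ are independent given the transcript. On the event above, their sum has conditional variance $v\ge3B/32$. Its characteristic function is bounded in modulus by $e^{-v(1-\cos u)}\le e^{-2vu^2/\pi^2}$ for $|u|\le\pi$. By Fourier inversion, each of its atoms has mass at most $v^{-1/2}\le4/\sqrt B$. Therefore
$$\mathbb P\big(|\hat K-K^\circ|\le\varepsilon M\big)\le0.1+\Big(1+\frac{2\varepsilon M}k\Big)\frac4{\sqrt B}\le0.1+\frac4{\sqrt B}+128\,\varepsilon\sqrt B\le0.628.$$
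This contradicts (5). Hence $T>0.03B(t+1)\ge c\,s\sqrt{dMB}\ge c\,s\sqrt{dM}/\bar\varepsilon$. ∎

### A.4 Non-adaptive designs: proof of Theorem 3.2

Let $P_0^t$ be the law of $t$ independent $\mathcal N(0,I_d)$ vectors. Let $P_1^t$ be their law after adding a common shift drawn from $\mathcal N(0,rI_d)$. Then
$$\mathrm{KL}(P_0^t,P_1^t)=\frac d2\Big[\log(1+tr)-\frac{tr}{1+tr}\Big]\le\frac{dt^2r^2}4,\qquad\text{so}\qquad\mathrm{TV}(P_0^t,P_1^t)\le\frac t{s\sqrt d}. \tag{10}$$

**Step 1: stars.** Set
$$L=\Big\lfloor\min\Big(\frac1{5\sqrt{\kappa\varepsilon}},\,\log M\Big)\Big\rfloor,\qquad B=\Big\lfloor\frac M{2L^2}\Big\rfloor,\qquad m=BL^2.$$
By (4), $L\ge2$ and $M/4\le m\le M/2$. Each arm independently chooses a uniform *cell* $(i,l)\in[B]\times[L^2]$. The cells with first index $i$ form star $i$.

Draw hubs $h_i$ and shifts $g_{il}$ independently from $\mathcal N(0,rI_d)$. Under prior $j\in\{0,1\}$, independently for each star, draw $U_i\sim\pi_j$ and a uniform subset $Z_i\subset[L^2]$ of size $U_i$. Cell $(i,l)$ has mean $h_i$ if $l\in Z_i$, and mean $h_i+g_{il}$ otherwise. Then (5) holds with
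$$K^\circ=m-\sum_{i=1}^B\big(U_i-\mathbf 1\{U_i>0\}\big).$$

The expectations of $K^\circ$ under the two priors differ by $B\pi_0(\{0\})\ge B/\kappa$. Its variance is at most $\kappa L^2B$. By Chebyshev's inequality and (4), it lies within $B/(4\kappa)$ of its mean with probability at least $0.99$. Moreover, $\varepsilon M\le4\varepsilon L^2B<B/(4\kappa)$.

Comparing $\hat K$ with the midpoint of the two expectations thus identifies the prior with probability at least $0.68$. The two laws of the transcript are at total variation distance at least $1/3$.

**Step 2: open and closed cells.** Condition on the seed, which fixes the allocation $(n_a)$, on the cells of the arms, and on the hubs. These variables have the same law under both priors and are independent of $(Z_i)$.

Let $t_{il}$ be the number of pulls in cell $(i,l)$. Given $(Z_i)$, the cells produce independent data. After subtracting $h_i$, the data of cell $(i,l)$ have law $P_0^{t_{il}}$ if $l\in Z_i$ and $P_1^{t_{il}}$ otherwise.

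Let $\gamma_{il}$ be the total variation distance between these two laws. They share a common component of mass $1-\gamma_{il}$. We can therefore generate the data by declaring each cell *open* with probability $\gamma_{il}$, independently of the other cells and of $(Z_i)$. Closed cells draw from the common component, so only open cells carry information about $(Z_i)$.

Fix at most $L$ cells of star $i$. Given $U_i=u$, the probability that $a$ specified cells belong to $Z_i$ and the remaining $b$ do not is
$$\frac{(u)_a\,(L^2-u)_b}{(L^2)_{a+b}},$$
where $(\cdot)_a$ is the falling factorial. This is a polynomial in $u$ of degree at most $L$, so it has the same mean under $\pi_0$ and $\pi_1$. Consequently, given any set of open cells with at most $L$ in each star, the data have the same law under both priors. By Step 1,
$$\tfrac13\le\mathbb P(\text{some star has at least }L\text{ open cells}). \tag{11}$$

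**Step 3: conclusion.** An arm lies in only one cell. So, for any $L$ distinct cells, the expected product of their numbers of pulls, given the allocation, is
$$m^{-L}\sum_{a_1,\dots,a_L\text{ distinct}}n_{a_1}\cdots n_{a_L}\le(T/m)^L.$$
By (10), (11) and a union bound,
$$\frac13\le B\binom{L^2}L\Big(\frac T{ms\sqrt d}\Big)^L\le M\Big(\frac{eLT}{ms\sqrt d}\Big)^L.$$
Hence $T\ge ms\sqrt d\,(3M)^{-1/L}/(eL)$. The theorem follows because $L\le\log M$ and $1/L\le10\sqrt{\kappa\varepsilon}+2/\log M$. ∎

### A.5 Proof of Proposition 3.3

Split the arms into $m=\lfloor M/2\rfloor$ fixed cells whose sizes differ by at most one. Each cell has at least $N/M$ arms. Let the first cell contain arm $1$, and call its size $n_1$.

Under $\mathbb P$, the first cell has mean $0$ and the others have independent means from $\mathcal N(0,rI_d)$. Some cell $l\ge2$ receives a number of pulls $\tau_l$ with $\mathbb E\tau_l\le T/(m-1)$. Let $\mathbb P'$ be the same prior with the mean of cell $l$ set to $0$. Under $\mathbb P'$, the group of arm $1$ has size at least $1.5n_1$. Under both priors, $\nu\in\mathcal E$ with probability at least $0.99$.

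Put $t=\lfloor10T/(m-1)\rfloor$. Let $E$ be the event that $\tau_l\le t$ and the estimate is at most $1.1n_1$. Then $\mathbb P(E)\ge0.69-0.1$ and $\mathbb P'(E)\le0.31$. The event $E$ depends on cell $l$ only through its first $t$ observations. By (10), $0.28\le t/(s\sqrt d)$, so $T\ge csM\sqrt d$. ∎

## B Analysis of CWD

We prove Theorem 4.1. Its second inequality follows from $\ell\le C\log M$.

### B.1 The case $q>M$

EXACT misses a group with probability at most $Me^{-n/M}\le1/8$. By Lemma C.1, some pairwise test fails with probability at most $10n^2/(80n^2)=1/8$. Otherwise its output is $K$. Its budget is at most
$$CM\log M\,\big(1+s\log M+s\sqrt{d\log M}\big).$$
In this case $\bar\varepsilon\le\min(1,5/\sqrt M)$, so $\ell\ge c\log M$. The stated bound follows.

### B.2 The case $q\le M$

Here $\bar\varepsilon=\varepsilon$. We also have $R\ge1$ and $n\le4^Rq\le4n$.

**Step 1: the noiseless estimator.** For the analysis, extend the stream to an infinite i.i.d. sequence. Let $p_k\ge1/M$ be the proportion of group $k$, and let $V_k$ be its first position in the stream. Thus $V_k$ is geometric with mean $1/p_k$. Set $W_i=V_k$ when target $h_i$ lies in group $k$, and put $\tilde K=q^{-1}\sum_iW_i$. The targets are independent of the stream, so $\mathbb E\tilde K=K$.

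For $k\ne l$, let $p=p_k+p_l$, let $G=\min(V_k,V_l)$, and let $\chi$ indicate that group $l$ appears first. By memorylessness, $(V_k,V_l)$ has the law of $(G+\chi V_k',\,G+(1-\chi)V_l')$. Here $V_k',V_l'$ are copies of $V_k,V_l$, and $G,\chi,V_k',V_l'$ are independent. Therefore
$$\operatorname{Cov}(V_k,V_l)=\frac{1-p}{p^2}-\frac{p_l}{p\,p_k}\cdot\frac{p_k}{p\,p_l}=-\frac1p<0.$$
Conditioning on the stream gives
$$\operatorname{Var}\tilde K\le\sum_kp_k^2\operatorname{Var}V_k+\frac1q\sum_kp_k\,\mathbb EV_k^2\le K+\frac{2KM}q\le\frac{3M^2}q.$$
By Chebyshev's inequality, $|\tilde K-K|\le\varepsilon M$ with probability at least $7/8$.

**Step 2: CWD computes $\tilde K$.** For the analysis, imagine that every probe is read in every round, including those already discarded. We exclude three events.

First, some $W_i$ exceeds the length of the actual stream. This has probability at most $qe^{-n/M}\le1/32$.

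Second, the first appearance of some target's group is a probe, and that probe is discarded. Condition on all drawn arms and consider such a probe. The decoys precede it in the stream, so none of them lies in its group. In round $j$, apply Lemma C.1 to this probe and each of the $2^jq$ references. The term $\zeta$ is the same in all these comparisons. If all the conclusions of the lemma hold, the minimizer of $\hat d$ lies in the probe's group, and is therefore a target. There are at most $q$ such probes, so the second event has probability at most
$$\sum_{j=1}^R10\,q^22^je^{-x_j}\le1/32.$$

Third, some final matching test fails. These tests use fresh readings, so this has probability at most $10q(D+n)e^{-x}=1/32$.

Outside these events, $\hat W_i=W_i$ for every $i$. The total error probability is at most $1/8+3/32<1/4$.

**Step 3: the budget.** Fix a probe and a round $j$. The $2^jq$ references, together with their readings in that round, are i.i.d. They are independent of the probe and of its reading in that round. The minimizing index is thus uniform on $[2^jq]$. A probe can belong to $\mathcal S_j$ only if this index is at most $q$, so
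$$\mathbb E|\mathcal S_j|\le n2^{-j}.$$

For $j\le R$ we have $2^jq\le4n2^{-j}$. Also, $2^Rq+n2^{-R}\le3\sqrt{qn}$. The expected cost of round $j$ is therefore at most
$$2\cdot2^jq\,I(x_j,2^{R-j})+2\cdot n2^{1-j}\,I(x_j,2^{j-R})\le C\Big[n2^{-j}(1+sx_j)+s\sqrt{d\,x_j\,qn}\Big].$$
The final readings have expected cost at most $6\sqrt{qn}\,I(x,1)$.

Now $x_j\le C(\ell+j)$, and $R$, $x_j$ and $x$ are all at most $C\log M$. Summing, and using $q\le n$,
$$\mathbb E\tau\le C\Big[n(1+s\ell)+s\sqrt{dqn}\,\log^{3/2}M\Big].$$
Since $n\le CM\ell$ and $q\le25/\varepsilon^2$, this proves Theorem 4.1. ∎

## C Concentration inequalities

The following lemma is a variant of the comparisons in [1]. We prove it under Assumption 2.1.

**Lemma C.1.** *Let $x\ge1$ and $\rho\in(0,1]$. Let $(X,X')$ be a reading of arm $a$ at depth $I(x,\rho)$, and let $(Y,Y')$ be an independent reading of arm $h$ at depth $I(x,1/\rho)$. Put $\zeta=\langle X-\mu_a,X'-\mu_a\rangle$. With probability at least $1-10e^{-x}$, the following hold.*

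- *If $\mu_a=\mu_h$, then $\hat d-\zeta\le\Delta^2/4$.*
- *If $\mu_a\ne\mu_h$, then $\hat d-\zeta\ge5\Delta^2/8$.*
- *If $\rho=1$, the readings match if and only if $\mu_a=\mu_h$.*

*Proof.* First let $\xi,\eta$ be independent, centered, $1$-subGaussian vectors, and let $g\sim\mathcal N(0,I_d)$ be independent of both. For $|u|\le1/2$,
$$\mathbb Ee^{u\langle\xi,\eta\rangle}\le\mathbb Ee^{u^2\|\eta\|^2/2}=\mathbb Ee^{u\langle g,\eta\rangle}\le\mathbb Ee^{u^2\|g\|^2/2}=(1-u^2)^{-d/2}\le e^{du^2}.$$
Chernoff's bound with $u=\pm\min(\sqrt{x/d},1/2)$ gives
$$\mathbb P\big(|\langle\xi,\eta\rangle|>2(\sqrt{dx}+x)\big)\le2e^{-x}. \tag{12}$$

Now rescale so that $\Delta=1$ and $\sigma^2=s$. Call the two depths $I\le J$. They satisfy $I\ge512sx$ and $\sqrt{IJ}\ge512s\sqrt{dx}$. Let $\xi,\xi',\eta,\eta'$ be the centered versions of $X,X',Y,Y'$, and let $v=\mu_a-\mu_h$. Then
$$\hat d-\zeta=\|v\|^2+\langle v,\xi+\xi'-\eta-\eta'\rangle-\langle\xi,\eta'\rangle-\langle\xi',\eta\rangle+\langle\eta,\eta'\rangle.$$

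The linear term is subGaussian with variance proxy at most $4s\|v\|^2/I$. Its modulus is at most $\|v\|\sqrt{8sx/I}\le\|v\|/8$, except with probability $2e^{-x}$.

By (12), each of the three bilinear terms has modulus at most $2s(\sqrt{dx}+x)/\sqrt{IJ}\le1/12$, except with probability $2e^{-x}$. Since either $v=0$ or $\|v\|\ge1$, the first two claims follow.

If $\rho=1$, then $I=J$, and (12) also gives $|\zeta|\le1/12$ except with probability $2e^{-x}$. The last claim follows from $1/4+1/12<1/2<5/8-1/12$. ∎
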